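# Age-Dependent Differential Privacy from the Corners of a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wei, Berry, and Huang proved that an $\epsilon_C$-differentially private release of data that is $t$ steps old has privacy risk at most $\ln(1+\Delta(t)(e^{\epsilon_C}-1))$ for the current data. Here $\Delta(t)$ measures, in total variation, how much the present reveals about the past. We give a proof of this theorem, in full generality, that takes a few lines and uses no auxiliary lemma. The claim is linear in the mechanism's output probabilities, and differential privacy confines these to a cube. At a corner of the cube, the claim follows from the definition of $\Delta(t)$. A short induction then gives sequential composition under all publishing and aging policies. Finally, examples show that the single-query bound can be attained, and that the original composition formula needs a condition on the policies.

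## I. Introduction

### A. Background

A statistic computed from last week's locations usually says less about where a person is now than one computed from today's. Differential privacy (DP) [2] assigns the same risk to both. Zhang *et al.* [1] introduced *age-dependent DP* to tell them apart. Their main theorem [1, Theorem 1] converts any classical guarantee $\epsilon_C$ into a guarantee that depends on the age of the data.

The proof in [1] holds the mechanism fixed and looks for the worst perturbation of the data distribution. Such a perturbation must have zero total mass and a prescribed $\ell_1$ norm. These constraints tie its coordinates together, and the optimization is solved by an exchange argument with two cases. A chain of estimates on a likelihood ratio follows. This leads to our first question:

**Question 1.** *Can one read the guarantee directly from the definitions of DP and total variation?*

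We do so by holding the distributions fixed and varying the mechanism. The relevant probabilities then range over a cube, whose coordinates can be moved independently. Its corners are, up to scale, randomized responses to yes-or-no questions, and for these the theorem is immediate.

Real-time systems publish repeatedly, so we also ask:

**Question 2.** *Do multiple queries require a further estimate?*

They need only the classical addition of privacy risks, provided that we take the queries in the order in which their inputs were sampled.

### B. Contributions

- *Single-query guarantee.* We prove [1, Theorem 1] with the same hypotheses and the same constant. The whole proof is in Section IV-C.
- *Composition.* We deduce a composition theorem for arbitrary policies. It gives the formula of [1, Theorem 3] when no input predates the previous publication.
- *Examples.* We show that the first result cannot be improved in terms of $\Delta(t)$ and $\epsilon_C$ alone, and that the formula of [1, Theorem 3] can fail for other policies.

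Section II discusses earlier arguments, and Section III fixes the model. Sections IV and V treat one query and many queries, respectively. Section VI contains the examples, and Section VII concludes.

## II. Related Work

### A. Age-Dependent Privacy

The model, the definitions, and the statement of Theorem 1 come from [1], whose arXiv version we cite throughout. Luo *et al.* [3] quoted the theorem when extending the framework to correlated sequences. *The proof in [1] is the only one we know that was written for this statement.*

### B. Differential Privacy

**Amplification by mixtures.** Balle *et al.* [4] obtained bounds of the form $\ln(1+\eta(e^\epsilon-1))$ for subsampling, with $\eta$ a total variation distance. Their method also yields Theorem 1. It combines a maximal coupling, hockey-stick divergences, and an "advanced joint convexity" identity. *Our proof uses none of these tools.*

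**Oscillation bounds.** For locally private channels, Duchi *et al.* [5, Lemma 3] bounded the difference of two output densities by total variation times oscillation. They then compared the oscillation with the minimum, and the minimum with the mean. Their bound carries an extra constant, but it is easily removed, and the result is the shortest alternative proof of Theorem 1 that we know. The argument in [1] follows essentially this route. *Our proof needs no inequality relating total variation to expectations, since it applies total variation only to a set.*

### C. Extremal Mechanisms

Passing to two-valued mechanisms is an established idea, and we borrow it. Kairouz *et al.* [6] showed that "staircase" mechanisms, built from the vectors in $\{1,e^\epsilon\}^k$, maximize a broad class of utilities under local DP. Closest to our setting, Cao *et al.* [7] computed the worst-case leakage across one Markov step through a linear-fractional program with two-valued optimizers. They also gave a recursion over time, on which Section V is modeled. *We do not rely on these results. Our observation is that Theorem 1 asks only for a linear inequality to be checked, so no optimizer has to be found.*

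## III. Model and Preliminary

In this section, we recall the setting of [1] and work out the example to which the general case will reduce.

### A. Model

*Users:* Each user $i\in\mathcal I=\{1,\dots,I\}$ has a stationary process $\{x_{i,t}\}_{t\in\mathbb N}$ on a finite set $\mathcal X_i$, from which we discard states of probability zero. The processes of different users are independent. They need not be Markov or reversible. The reversed transition probabilities are
$$\hat P_{i,t}(x,z)\triangleq\Pr[x_{i,0}=z\mid x_{i,t}=x].$$

*Database:* The database at time $t$ is $X_t=(x_{i,t})_{i\in\mathcal I}\in\mathcal X=\prod_i\mathcal X_i$. By independence, for $X=(x_i)$ and $Z=(z_i)$,
$$\Pr[X_0=Z\mid X_t=X]=\prod_{i\in\mathcal I}\hat P_{i,t}(x_i,z_i).\tag{1}$$
Two databases are *neighbors* if they differ in a single user's entry.

*Mechanisms:* A mechanism $M$ is a randomized map from $\mathcal X$ to an arbitrary measurable space $\mathcal Y$. Its randomness is independent of the data.

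### B. Differential Privacy

**Definition 1 (DP [2]).** For $\epsilon_C\ge0$, we call $M$ *$\epsilon_C$-DP* if all neighbors $X,X'$ and all events $\mathcal W\subseteq\mathcal Y$ satisfy
$$\Pr[M(X)\in\mathcal W]\le e^{\epsilon_C}\Pr[M(X')\in\mathcal W].$$

Throughout, we write $c\triangleq e^{\epsilon_C}-1\ge0$.

### C. A Motivating Example

Suppose that we ask whether user $i$'s state $z$ lies in a set $B$, and publish the answer by randomized response [8]. The output is $1$ with probability $(1+c\,\mathbf 1_B(z))/(2+c)$ and $0$ otherwise. This mechanism is $\epsilon_C$-DP. If $z$ has law $p$ rather than law $q$, the probability of output $1$ is multiplied by
$$\frac{1+c\,p(B)}{1+c\,q(B)}.\tag{2}$$
If $p(B)\le d+q(B)$ for some $d\ge0$, this factor is at most $1+cd$, because $1+a+b\le(1+a)(1+b)$ for $a,b\ge0$. We will see that no other case needs checking.

## IV. Age-Dependent Differential Privacy: The Single-Query Case

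In this section, we state and prove the main theorem.

### A. Definitions

**Definition 2 (Age-Dependent DP [1]).** We call $M$ *$(\epsilon,t)$-age-dependent DP* if all neighbors $X,X'$ and all events $\mathcal W$ satisfy
$$\Pr[M(X_0)\in\mathcal W\mid X_t=X]\le e^{\epsilon}\Pr[M(X_0)\in\mathcal W\mid X_t=X'].$$

**Definition 3 (Maximal Total Variation Distance [1]).** Writing $\hat P_{i,t}(x,B)=\sum_{z\in B}\hat P_{i,t}(x,z)$, set
$$\Delta(t)\triangleq\max_{i\in\mathcal I}\ \max_{x,x'\in\mathcal X_i}\ \max_{B\subseteq\mathcal X_i}\big|\hat P_{i,t}(x,B)-\hat P_{i,t}(x',B)\big|.$$

### B. Mechanism-Dependent Guarantee

**Theorem 1 ([1, Theorem 1]).** *For every $t\in\mathbb N$, every $\epsilon_C$-DP mechanism $M$ is $(\epsilon(t),t)$-age-dependent DP with*
$$\epsilon(t)=\ln\big(1+\Delta(t)(e^{\epsilon_C}-1)\big).$$

### C. Proof of Theorem 1

Fix an event $\mathcal W$ and neighbors $X,X'$ that differ at user $i$. Put $p=\hat P_{i,t}(x_i,\cdot)$ and $q=\hat P_{i,t}(x_i',\cdot)$. By (1), the other users' old data $\boldsymbol z_{-i}$ is independent of $x_{i,0}$ and has the same law under both conditions $X_t=X$ and $X_t=X'$. We may therefore fix $\boldsymbol z_{-i}$, set $f(z)=\Pr[M(z,\boldsymbol z_{-i})\in\mathcal W]$, and prove
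$$\sum_z p(z)f(z)\le\big(1+c\Delta(t)\big)\sum_z q(z)f(z).\tag{3}$$

By DP, $f$ lies in the cube $[m,(1+c)m]^{\mathcal X_i}$, where $m=\min f\ge0$. A linear inequality holds on a cube if it holds at the corners (move each coordinate to its less favorable endpoint). At the corner $f=m(1+c\,\mathbf 1_B)$, where $B\subseteq\mathcal X_i$, inequality (3) reads
$$m\big(1+c\,p(B)\big)\le m\big(1+c\Delta(t)\big)\big(1+c\,q(B)\big).$$
This holds on expanding the product, since $p(B)\le\Delta(t)+q(B)$ by Definition 3. $\blacksquare$

### D. Summary

The proof uses independence once, the definition of DP once, and the definition of $\Delta(t)$ once. It never divides, so $m=0$ and $\Delta(t)\in\{0,1\}$ need no separate treatment.

It also identifies the worst mechanisms. The reduction to corners is valid with any constant in place of $1+c\Delta(t)$, and Section III-C realizes every corner up to scale. The exact worst-case risk over all $\epsilon_C$-DP mechanisms is therefore the logarithm of the largest value of (2) over $i$, $x_i$, $x_i'$, and $B$. For one Markov step, this is the quantity computed in [7].

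## V. Age-Dependent Differential Privacy: Sequential Composition

In this section, we obtain the multi-query guarantee by iterating Theorem 1.

### A. The General Definition and Composition

A publishing policy $\mathcal S$ consists of times $S_1<S_2<\cdots$, and an aging policy $\mathcal A$ consists of ages $0\le A_n\le S_n$. The $n$-th query has time stamp $\tau_n=S_n-A_n$ and publishes $Y_n=M_n(X_{\tau_n})$ at time $S_n$. The mechanisms $M_n$ use independent randomness.

**Definition 4 (Multi-Query Age-Dependent DP [1]).** The outputs are *$(\epsilon,t,\mathcal S,\mathcal A)$-age-dependent DP* if the inequality of Definition 2 holds with $(Y_n:S_n\le t)$ in place of $M(X_0)$.

**Theorem 2 (Composition).** *Let $\{X_t\}$ be Markov, and let each $M_n$ be $\epsilon_{C,n}$-DP. Fix $t$. Relabel the $N$ queries published by time $t$ so that $\tau_1\le\dots\le\tau_N$, and set $\tau_{N+1}=t$. Define $\eta_1=0$ and*
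$$\eta_{n+1}=\ln\Big(1+\Delta(\tau_{n+1}-\tau_n)\big(e^{\eta_n+\epsilon_{C,n}}-1\big)\Big),\qquad 1\le n\le N.\tag{4}$$
*Then the outputs are $(\eta_{N+1},t,\mathcal S,\mathcal A)$-age-dependent DP.*

*Proof.* We show by induction that the conditional law of $(Y_1,\dots,Y_{n-1})$ given $X_{\tau_n}$, viewed as a mechanism, is $\eta_n$-DP. The case $n=1$ is trivial, and the case $n=N+1$ is the theorem.

Assume the claim for $n$. Given $X_{\tau_n}$, the output $Y_n$ is independent of $(Y_1,\dots,Y_{n-1})$. Bounds $\mu\le a\mu'$ and $\nu\le b\nu'$ between measures imply $\mu\otimes\nu\le ab\,\mu'\otimes\nu'$. Hence the conditional law of $(Y_1,\dots,Y_n)$ given $X_{\tau_n}$ is an $(\eta_n+\epsilon_{C,n})$-DP mechanism, which we call $M$.

By the Markov property, $(Y_1,\dots,Y_n)$ is independent of $X_{\tau_{n+1}}$ given $X_{\tau_n}$. By stationarity, the pair $\big((Y_1,\dots,Y_n),X_{\tau_{n+1}}\big)$ then has the same law as $\big(M(X_0),X_{\tau_{n+1}-\tau_n}\big)$. Theorem 1 applied to $M$ gives the claim for $n+1$. $\blacksquare$

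### B. Relation to the Original Formula

In [1, Theorem 3], the risk is given by $\epsilon(t)=0$ for $t<S_1$ and
$$\epsilon(t)=\ln\Big(1+\Delta(t-\tau_n)\big(e^{\epsilon_{C,n}+\epsilon(\tau_n)}-1\big)\Big),\qquad S_n\le t<S_{n+1}.\tag{5}$$
When $A_n=0$, this formula refers to itself at $t=S_n$. We then read $\epsilon(\tau_n)$ on the right as the value that the previous epoch's formula gives at time $S_n$.

Suppose that $\tau_n\ge S_{n-1}$ for all $n\ge2$. The time stamps are then already in order, and $\epsilon(\tau_n)$ is computed from the formula for epoch $n-1$. Comparing (4) with (5) gives $\eta_n=\epsilon(\tau_n)$ for $n\le N$ by induction, and then $\eta_{N+1}=\epsilon(t)$. Thus Theorem 2 proves (5) for these policies. For other policies (5) can be false, as Example 2 shows, whereas (4) remains valid.

## VI. Examples

Both examples have one user, the state space $\{0,1\}$, and $\epsilon_C>0$.

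**Example 1 (Theorem 1 is attained).** For $a\in(0,1]$, consider the stationary Markov chain with transition matrix
$$P=\begin{pmatrix}0&1\\ a&1-a\end{pmatrix}.$$
It is reversible with respect to $(a,1)/(1+a)$, so $\Delta(1)=a$. Apply randomized response with $B=\{0\}$. The current states $1$ and $0$ give $p(B)=a$ and $q(B)=0$, respectively. The factor (2) is then exactly $1+c\Delta(1)$.

**Example 2 (Formula (5) needs a condition).** Let the user hold a uniformly random bit that never changes, so that $\Delta\equiv1$. Take $S_1=2$, $S_2=3$, and $A_1=A_2=2$, and let both queries be randomized response with $B=\{1\}$.

Since $\tau_2=1<S_1$, formula (5) gives $\epsilon(3)=\epsilon_C+\epsilon(1)=\epsilon_C$. However,
$$\frac{\Pr[Y_1=Y_2=1\mid X_3=1]}{\Pr[Y_1=Y_2=1\mid X_3=0]}=e^{2\epsilon_C}.$$
The term $\epsilon(1)$ misses the first query, whose input had been sampled by time $1$ but whose output had not yet appeared. Recursion (4) gives the correct value $2\epsilon_C$. By continuity, (5) also fails for the ergodic chain that flips the bit with a sufficiently small positive probability.

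## VII. Conclusion

The age-dependent guarantee of [1] is a linear inequality on a cube, and at the corners it reduces to $1+a+b\le(1+a)(1+b)$. Applying it once per query, in order of time stamps, gives composition under all publishing and aging policies. Independence across users enters only when the other users' data is fixed. One direction for further work is to find a comparably short argument for correlated users, as modeled in [3].
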